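# Flow Matching Without Oracles: Sample Complexity Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds for flow matching on general high-dimensional data usually either grow exponentially with the dimension or assume that training goes well. Typical assumptions are a Polyak–Łojasiewicz (PL) inequality, a small approximation error, and a bound on the Lipschitz constant of the trained network. We remove all three. Suppose the data in $\mathbb R^d$ have second moment at most $d$, and their *true* velocity field has Grönwall constant at most $K$. Then one-pass SGD on the output weights of two-layer ReLU networks learns the velocity field. With bootstrapped labels, it also learns a generator with Wasserstein-2 error $\epsilon\sqrt d$, that is, $\epsilon$ per coordinate. The sample size and running time are $(dk)^{O(k)}$ with $k=O(K^6\epsilon^{-4})$, which is polynomial in $d$ for fixed $K$ and $\epsilon$. The result covers strongly log-concave distributions and, after rounding, distributions on the hypercube with bounded covariance under all external fields. Conversely, every estimator needs $d^{\tilde\Omega(\epsilon^{-2/3})}$ samples, so an exponent polynomial in $1/\epsilon$ is unavoidable.

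## 1 Introduction

Flow matching [1] builds a generative model by least-squares regression. A network is fitted to the velocity of a path from noise to data, and that velocity is then used to transport fresh noise. The method is trained by stochastic gradient descent (SGD), in dimensions where no dataset could cover the space. A theory of its sample complexity should account for both facts.

Gaur et al. [2] asked how many samples flow matching needs when an empirical risk minimizer (ERM) is not available. Their answer, of order $\epsilon^{-4}$, rests on three hypotheses about the network:

1. Its loss satisfies a PL inequality.
2. Its approximation error is a constant, which is added to the final bound.
3. Its spatial Lipschitz constant is still controlled after training.

Each of these can hide an exponential dependence on the dimension. Without them, the rate established for gradient descent on general bounded data is $n^{-1/d}$ [3].

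Some restriction on the data is necessary, and the framework of [2] suggests one. Its bound can tend to zero with fixed Lipschitz constants only if the true velocity field is Lipschitz too. This leads to the question studied here.

*Is a Lipschitz bound on the true velocity field enough, by itself, for SGD to learn a good generator from polynomially many samples?*

The answer is yes for every fixed error per coordinate, and no for any error per coordinate that vanishes as $d$ grows. Our contributions are the following.

- **A polynomial guarantee with assumptions only on the data.** Theorem 4.1 gives error $\epsilon\sqrt d$ using $d^{O(K^6\epsilon^{-4})}$ samples and operations, for large $d$. For comparison, the empirical distribution needs $\epsilon^{-d}$ samples even when the data are standard Gaussian.
- **Polynomial-time learning of two nonparametric families.** Corollary 4.2 treats strongly log-concave laws, and laws on the hypercube with bounded covariance under external fields. To our knowledge, neither family was known to be learnable in polynomial time in normalized transport distance.
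- **A lower bound of the same form.** Theorem 4.3 shows that the exponent of $d$ must grow as a power of $1/\epsilon$. No bound of the form $\mathrm{poly}(d)\,\epsilon^{-4}$ holds over this class.

The main obstacle is distribution shift. At error $\epsilon\sqrt d$, a learned trajectory can leave the region that carries the training inputs, and regression says nothing about the network there. We therefore train backward in time, so that every network is evaluated only under the law on which it was trained. The Lipschitz bound is then needed only for population quantities, where it yields approximation by polynomials whose degree does not depend on $d$.

### 1.1 Related Work

**Sample complexity of flow matching.** Benton et al. [4] convert velocity error into Wasserstein error using the Lipschitz constant of the learned field. ERM is analyzed in [5, 6] and gradient descent in [3, 7]. The rate $n^{-1/d}$ in [3] is optimal over all laws on the cube. Milder dependence on the ambient dimension is known for structured data, such as data of low intrinsic dimension [8, 9]. For Gaussian mixtures, efficient algorithms learn the score by polynomial regression [10, 11]. Our class has full intrinsic dimension and no parametric form.

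**Bootstrapped training.** Our labels are those of consistency training [12], and are a discrete form of the MeanFlow target [13]. Li et al. [14] analyze sequential consistency training under assumed estimation and approximation errors. Finite-sample and optimization analyses appear in [15, 16]. The non-expansiveness that we use is familiar from temporal-difference learning [17], and the Markov chain in Appendix A is the deblending chain of [18]. Our contribution is the guarantee for this training rule in high dimension.

**Polynomial approximation.** Bizeul and Klartag [19] study regression of Lipschitz functions under log-concave measures. They later announced the Gaussian rate of polynomial approximation for strongly log-concave measures. See [20], and [21, Theorem 40] for a version under a curvature lower bound. The method builds on the heat-flow monotonicity of Klartag and Putterman [22]. Lemma E.2 is the form of this principle that we need. We prove it in full and claim no novelty for the method.

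## 2 Preliminaries and Problem Formulation

**The Gaussian probability path.** Let $X_0\sim\pi_0=\mathcal N(0,I_d)$ and $X_1\sim\pi_1$ be independent, where $\pi_1$ is the data law. Put

$$X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,\qquad \|f\|_t^2=\mathbb E|f(X_t)|^2 .$$

For $t<1$, the law $\pi_t$ of $X_t$ has a smooth positive density $p_t$. With $m_t(x)=\mathbb E[X_1\mid X_t=x]$, the true velocity field is

$$u_t(x)=\mathbb E[V\mid X_t=x]=\frac{m_t(x)-x}{1-t},\qquad \nabla m_t(x)=\frac{t\,\mathrm{Cov}(X_1\mid X_t=x)}{(1-t)^2}.\tag{1}$$

In particular, $\nabla u_t$ is symmetric and $\nabla u_t\succeq -I/(1-t)$. Throughout, $C$ and $c$ are positive absolute constants.

**The usual route to a Wasserstein bound.** If a learned field $\hat u_t$ is $\hat L_t$-Lipschitz and the flows are smooth, then [4] gives

$$W_2(\hat\pi_1,\pi_1)\le \exp\Big(\int_0^1\hat L_t\,dt\Big)\Big(\int_0^1\|\hat u_t-u_t\|_t^2\,dt\Big)^{1/2}.$$

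We do not use this inequality, because we have no useful bound on $\hat L_t$ after SGD.

**Problem statement.** Given independent samples from $\pi_1$, we want to train a map $\hat\Psi$ by SGD so that the law $\hat\pi_1$ of $\hat\Psi(X_0)$ satisfies $W_2(\hat\pi_1,\pi_1)\le\epsilon\sqrt d$. For images in $[0,1]^d$, this is a root mean square error of $\epsilon$ per pixel under an optimal coupling.

## 3 Our Approach

Define

$$L_t=\max\Big\{0,\ \sup_x\lambda_{\max}(\nabla u_t(x))\Big\},\qquad K_{s,t}=\exp\int_s^tL_r\,dr .$$

**Assumption 3.1.** $\mathbb E|X_1|^2\le d$ and $K_{0,1}\le K$.

This is our only assumption. Its first part holds for all data in $[0,1]^d$. Its second part is implicit in consistency results obtained by the usual route. Indeed, suppose a sequence of $\hat L_t$-Lipschitz fields has velocity error tending to zero. A subsequence converges almost everywhere, so $L_t\le\hat L_t$ for almost every $t$.

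Under Assumption 3.1, the flow $\Phi_t$ of $u_t$ exists on $[0,1)$ and transports $\pi_0$ to $\pi_t$ [23, Section 8.1]. For $s\le t$ and $x\neq x'$, Grönwall's inequality gives

$$\frac{1-t}{1-s}\le\frac{|\Phi_t(x)-\Phi_t(x')|}{|\Phi_s(x)-\Phi_s(x')|}\le K_{s,t}.\tag{2}$$

**Parameters.** Given $\epsilon\in(0,1]$, set

$$q=\lceil4/\epsilon\rceil,\qquad \tau=1/q,\qquad N=\lceil9K^4\rceil q^2,\qquad h=1/N,\qquad k=\lceil12K^2\rceil Nq^2 .$$

The time grid is $t_j=jh$ for $0\le j\le J=N-N/q$. It ends at $T=1-\tau$. We have

$$hK^4\le\tau^2/9,\qquad 12K^2N/k\le\tau^2,\qquad 108K^6\tau^{-4}\le k\le CK^6\epsilon^{-4}.\tag{3}$$

**The network.** We use a two-layer ReLU network of width $W$ with a random, frozen hidden layer [24]. Draw $w_i$ uniformly from $[-1,1]^d$ and $b_i$ uniformly from $[-2,1]$, all independently. With $R=(dk)^6$ and $\bar x=x/\max\{R,\|x\|_{\ell^1}\}$, let

$$\phi_i(x)=\frac{(w_i\cdot\bar x-b_i)_+}{3\sqrt W},\qquad v^\theta(x)=\theta^\top\phi(x),\qquad\theta\in\mathbb R^{W\times d}.$$

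Note that $|\phi(x)|\le1$.

Given $n_0$ independent input–label pairs $(x_i,y_i)$, *SGD* starts from $\theta_0=0$, performs the square-loss updates

$$\theta_{i+1}=\theta_i+\eta\,\phi(x_i)\big(y_i-v^{\theta_i}(x_i)\big)^\top,\qquad\eta=n_0^{-2/3},$$

and returns the last iterate $v^{\theta_{n_0}}$.

**Training.** Set $D_J=0$. For $j=J-1,\dots,0$, let $D_j$ be the output of SGD on $n_0$ fresh pairs

$$x=X_{t_j},\qquad y=hV+D_{j+1}(X_{t_{j+1}}).\tag{4}$$

Within a pair, $x$ and $y$ are computed from the same $(X_0,X_1)$. The generator is $\hat\Psi(x)=x+D_0(x)$.

The label in (4) is the flow matching label for one step, plus the displacement already learned for the remaining steps. Thus $D_j/(T-t_j)$ estimates an average velocity. In the ODE of [2], whose velocity may depend on the initial point, $\hat\Psi$ is the time-one map of the velocity $D_0(X_0)$.

**Error decomposition.** Let $\mathcal T_jf(x)=\mathbb E[f(X_{t_{j+1}})\mid X_{t_j}=x]$. Exact regression in (4) would produce the displacements $\psi_j$ defined by

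$$\Psi_J=\mathrm{id},\qquad\Psi_j=\mathcal T_j\Psi_{j+1},\qquad\psi_j=\Psi_j-\mathrm{id}.$$

They satisfy $\psi_j=hu_{t_j}+\mathcal T_j\psi_{j+1}$. The actual regression function at stage $j$ is $f_j=hu_{t_j}+\mathcal T_jD_{j+1}$. Write $\Delta_j=\|D_j-\psi_j\|_{t_j}^2$. Jensen's inequality gives

$$\|f_j-\psi_j\|_{t_j}^2\le\Delta_{j+1}.\tag{5}$$

This requires no regularity of $D_{j+1}$. We will show that

$$\sqrt{\Delta_j}\le\sqrt{\Delta_{j+1}+\mathcal E^{\rm approx}+\mathcal E^{\rm opt}}+\sqrt{\mathcal E^{\rm stat}},\tag{6}$$

where the three terms come from the network class, the finite training time, and the sampling noise. The coefficient of $\Delta_{j+1}$ is exactly one, so errors accumulate additively.

## 4 Theoretical Results

Let $\bar\Phi$ be the map given by $J$ Euler steps of size $h$ with the true velocity field.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let Assumption 3.1 hold, let $\epsilon,\delta\in(0,1]$, and put $B=(dk)^{Ck}$. Suppose that $W\ge B/\delta$ and $n_0\ge(B/\delta)^3$.*

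*(a) For each fixed $t\in[0,T]$, with probability at least $1-\delta$, SGD on the ordinary flow matching pairs $(X_t,V)$ returns a field with $\|\hat u_t-u_t\|_t\le\epsilon\sqrt d$.*

*(b) With probability at least $1-\delta$, the generator trained by (4) satisfies*

$$W_2(\hat\pi_1,\pi_1)\le\epsilon\sqrt d\qquad\text{and}\qquad\|\hat\Psi-\bar\Phi\|_0\le\epsilon\sqrt d .$$

*Thus $(dk)^{O(k)}\delta^{-3}$ samples and $(dk)^{O(k)}\delta^{-4}$ arithmetic operations suffice, where $k=O(K^6\epsilon^{-4})$.*

The second bound in (b) says that the generator also tracks the exact-velocity Euler sampler when both start from the same noise.

**Corollary 4.2.** *Fix the failure probability.*

*(i) Every centered law with density $e^{-|x|^2/2-U(x)}$, where $U:\mathbb R^d\to(-\infty,\infty]$ is convex, can be learned to $W_2$ error $\epsilon\sqrt d$ with $(2d/\epsilon)^{O(\epsilon^{-4})}$ samples and operations.*

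*(ii) Let $\mu$ be a law on $\{-1,1\}^d$ all of whose tilts, proportional to $e^{y\cdot z}\mu(dz)$, have covariance at most $\kappa I$. One can learn a sampler whose output couples to $\mu$ with expected Hamming distance at most $\epsilon d$. This takes $(dk')^{O(k')}$ samples and operations, where $k'=(4/\epsilon)^{24\kappa+2}$.*

For example, (ii) holds with $\kappa=4$ for the uniform law on the bases of any matroid, because the basis generating polynomial is log-concave [25].

**Theorem 4.3 (Lower bound).** *There is $c>0$ such that the following holds for every $\epsilon\in(0,c)$ and all $d\ge d_0(\epsilon)$. Suppose an estimator achieves $W_2$ error $\epsilon\sqrt d$ with probability at least $1/2$ for every law in Corollary 4.2(i). Then its sample size satisfies*

$$n\ge d^{\,c\,(\epsilon\log(1/\epsilon))^{-2/3}}.$$

Those laws satisfy Assumption 3.1 with $K=\sqrt2$. For fixed $K\ge\sqrt2$, small $\epsilon$ and large $d$, the sample complexity of the class is therefore $d^{(1/\epsilon)^{\Theta(1)}}$. The corollary and the lower bound are proved in Appendix D.

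Theorem 4.1 follows from four lemmas, all stated under its hypotheses.

**Lemma 4.4 (Ideal generator).** *For every $j$, we have $\mathrm{Lip}(\Psi_j)^2\le3K_{t_j,T}^2$ and $\|\psi_j\|_{t_j}^2\le2d$. Moreover,*

$$W_2\big(\mathrm{Law}(\Psi_0(X_0)),\pi_T\big)\le\tau\sqrt d,\qquad\|\Psi_0-\bar\Phi\|_0\le\tau\sqrt d .$$

**Proof outline.** The operators $\mathcal T_j$ are the transition kernels of an Euler scheme with centered noise, whose marginals are exactly $\pi_{t_j}$. Because the noise is centered, it contributes only at order $h^2$ per step, both to the variance and to the separation of two coupled copies. See Appendix A.

**Lemma 4.5 (Approximation error).** *Fix $t\le T$. Let $\psi:\mathbb R^d\to\mathbb R^d$ be the sum of an $M$-Lipschitz map and a linear map, with $\|\psi\|_t^2\le2d$. With probability at least $1-\delta/(2N)$ over the hidden layer, some $\theta$ satisfies*

$$\|\theta\|_F^2\le B/k,\qquad\mathcal E^{\rm approx}:=\|\psi-v^\theta\|_t^2\le\frac{2K_{0,t}^2M^2d+2}{k}.$$

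**Proof outline.** Under $\pi_t$, polynomials of degree $k$ approximate Lipschitz functions at the Gaussian rate, up to the factor $K_{0,t}$. Outside a negligible tail, such a polynomial is an average of ReLU features with coefficients of size $(dk)^{O(k)}$. See Appendix B.

For the next two lemmas, fix the hidden layer. Run SGD on independent copies of a pair $(x,y)$ with $x\sim\pi_t$ and $\mathbb E|y|^2\le6d$. Write $f(x)=\mathbb E[y\mid x]$ and $\bar\theta=\mathbb E\theta_{n_0}$.

**Lemma 4.6 (Statistical error).** *With probability at least $1-\delta/(2N)$,*

$$\mathcal E^{\rm stat}:=\|v^{\theta_{n_0}}-v^{\bar\theta}\|_t^2\le k^{-2}.$$

**Lemma 4.7 (Optimization error).** *For every $\psi\in L^2(\pi_t;\mathbb R^d)$ and every $\theta$,*

$$\|v^{\bar\theta}-\psi\|_t^2\le\|f-\psi\|_t^2+\|\psi-v^\theta\|_t^2+\mathcal E^{\rm opt},\qquad\mathcal E^{\rm opt}:=n_0^{-1/3}\|\theta\|_F^2 .$$

**Proof outline.** The mean iterate applies to $f$ an operator lying between $0$ and $I$. It therefore does not amplify the inherited error $f-\psi$, however poorly the features are conditioned. Each update adds at most $\eta^2\mathbb E|y|^2$ to the variance. Both lemmas are proved in Appendix C.

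**Proof of Theorem 4.1.** We start with (b). Apply Lemma 4.5 to each $\psi_j$, with $M^2=3K_{t_j,T}^2$, and use $K_{0,t_j}K_{t_j,T}\le K$. With probability at least $1-\delta/2$, every stage has a comparison parameter $\theta$ for which

$$\mathcal E^{\rm approx}+\mathcal E^{\rm opt}\le\frac{6K^2d+2}{k}+\frac1k\le\frac{9K^2d}{k}.$$

Fix such a hidden layer. We prove by backward induction that

$$\Delta_j\le12(J-j)K^2d/k .$$

By (3), the right side is at most $\tau^2d\le d$. The claim holds at $j=J$.

Suppose it holds at $j+1$, and condition on the stages already trained. The random vector $hV+\psi_{j+1}(X_{t_{j+1}})$ is a sum of $J-j$ terms, each of $L^2$ norm at most $h\sqrt{2d}$. Hence the label in (4) satisfies $\mathbb E|y|^2\le4d+2\Delta_{j+1}\le6d$.

Lemma 4.7, inequality (5) and the triangle inequality now give (6). By Lemma 4.6, except with probability $\delta/(2N)$,

$$\Delta_j\le\Big(\sqrt{\Delta_{j+1}+9K^2d/k}+1/k\Big)^2\le\Delta_{j+1}+12K^2d/k .$$

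The last step uses that the quantity under the root is at most $d$. This closes the induction.

So $\|\hat\Psi-\Psi_0\|_0\le\tau\sqrt d$ with probability at least $1-\delta$. Since $X_1-X_T=\tau V$, we also have $W_2(\pi_T,\pi_1)\le\tau\sqrt{2d}$. Lemma 4.4 then yields

$$W_2(\hat\pi_1,\pi_1)\le(2+\sqrt2)\tau\sqrt d\le\epsilon\sqrt d,\qquad\|\hat\Psi-\bar\Phi\|_0\le2\tau\sqrt d\le\epsilon\sqrt d .$$

For (a), take $f=\psi=u_t$. By (1) and Lemma E.1, this map is $K^2/\tau$-Lipschitz. Also $\|u_t\|_t^2\le\mathbb E|V|^2\le2d$. Lemmas 4.5–4.7 and (3) give

$$\|\hat u_t-u_t\|_t\le\sqrt{(2K^6\tau^{-2}d+3)/k}+1/k\le\tau\sqrt d .$$

Finally, there are at most $Nn_0$ updates, and each costs $O(dW)$ operations. ∎

## 5 Conclusion

A Grönwall bound on the true velocity field suffices for SGD to learn a generator in time polynomial in the dimension, at any fixed error per coordinate. No ERM oracle, PL inequality, approximation assumption or regularity of the trained network is needed. The degree of the polynomial must grow as a power of $1/\epsilon$.

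The result has three limitations. The powers $4$ and $2/3$ in the two bounds do not match, and the constants are far from practical. Only output weights are trained. The sampling guarantee uses the bootstrapped labels (4), and we prove no such guarantee for directly integrating the instantaneous fields of Theorem 4.1(a).

## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[2] M. Gaur, P. Trivedi, S. Aeron, A. S. Bedi, G. K. Atia, V. Aggarwal. Generative modeling with continuous flows: sample complexity of flow matching. arXiv, December 2025. Later version: arXiv:2611.01559.

[3] E. Anand, A. Wang, M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301.

[4] J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.

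[5] Z. Zhou, W. Liu. An error analysis of flow matching for deep generative modeling. ICML, 2025.

[6] H. K. Sahoo, M. Gaur, V. Aggarwal. Fast statistical rates for flow matching without curvature assumptions. arXiv:2601.20250.

[7] Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089.

[8] S. Chakraborty, Q. Berthet, P. L. Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663.

[9] K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447.

[10] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

[11] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv, 2024.

[12] Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.

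[13] Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. NeurIPS, 2025.

[14] G. Li, Z. Huang, Y. Wei. Towards a mathematical theory for consistency training in diffusion models. AISTATS, 2025.

[15] An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909.

[16] M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.

[17] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.

[18] E. Heitz, L. Belcour, T. Chambon. Iterative α-(de)blending: a minimalist deterministic diffusion model. SIGGRAPH, 2023.

[19] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[20] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

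[21] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

[22] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math., 2023.

[23] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[24] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[25] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. FOCS, 2018.

[26] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[27] B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv, 2025.

# Appendix

## A Proof of Lemma 4.4

**Riemann sums of $L_t$.** Let $\Lambda_t=\mathrm{Lip}(m_t)$, so that $L_t=(\Lambda_t-1)_+/(1-t)$. Lemma E.1 gives $\Lambda_t\le K^2$, and hence $L_t\le K^2/\tau$ on $[0,T]$. For $r\in[t_i,t_{i+1}]$, the same lemma gives

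$$\Lambda_{t_i}\le e^{2hK^2/\tau}\Lambda_r\le\Lambda_r+4hK^4/\tau .$$

Therefore $L_{t_i}\le L_r+4hK^4/\tau^2\le L_r+4/9$. Integrating in $r$ and summing,

$$\sum_{i=j}^{J-1}hL_{t_i}\le\log K_{t_j,T}+\tfrac49 .\tag{7}$$

**The Lipschitz bound.** Given $X_{t_i}=x$, the vector $X_{t_{i+1}}$ has the law of

$$Y=x+\frac{h}{1-t_i}(U-x),\qquad U\sim\mathrm{Law}(X_1\mid X_{t_i}=x).$$

Its mean is the Euler step $x+hu_{t_i}(x)$. The Jacobian of that step is symmetric, with eigenvalues in $[0,1+hL_{t_i}]$.

For two starting points $x,x'$, couple $U,U'$ as in Lemma E.1. Splitting $Y-Y'$ into its mean and its centered part gives

$$\mathbb E|Y-Y'|^2\le\Big[(1+hL_{t_i})^2+\frac{h^2K^4}{\tau^2}\Big]|x-x'|^2\le e^{2hL_{t_i}+h/9}|x-x'|^2 .$$

So $\mathcal T_i$ multiplies squared Lipschitz constants by at most $e^{2hL_{t_i}+h/9}$. By (7), $\mathrm{Lip}(\Psi_j)^2\le eK_{t_j,T}^2\le3K_{t_j,T}^2$.

Each $\mathcal T_i$ contracts the $L^2$ norm, and $\|u_t\|_t^2\le2d$. The recursion for $\psi_j$ therefore gives $\|\psi_j\|_{t_j}\le(J-j)h\sqrt{2d}\le\sqrt{2d}$.

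**Accuracy.** Let $Y_0\sim\pi_0,\ Y_1,\dots,Y_J$ be the Markov chain with kernels $\mathcal T_i$. Then $Y_i\sim\pi_{t_i}$ and $\Psi_0(Y_0)=\mathbb E[Y_J\mid Y_0]$. We can write

$$Y_{i+1}=Y_i+hu_{t_i}(Y_i)+h\xi_i,\qquad\mathbb E[\xi_i\mid Y_0,\dots,Y_i]=0,$$

where $\mathbb E|\xi_i|^2=\mathbb E|V-u_{t_i}(X_{t_i})|^2\le2d$.

Let $\bar Y_i$ be the Euler iterates started at $Y_0$. Then

$$\mathbb E|Y_{i+1}-\bar Y_{i+1}|^2\le(1+hL_{t_i})^2\,\mathbb E|Y_i-\bar Y_i|^2+2h^2d .$$

By (7) and (3), $\mathbb E|Y_J-\bar\Phi(Y_0)|^2\le6K^2hd\le\tau^2d$. Conditional expectation is an orthogonal projection, so

$$\mathbb E|Y_J-\Psi_0(Y_0)|^2+\|\Psi_0-\bar\Phi\|_0^2\le\tau^2d .$$

Both remaining claims follow. ∎

## B Proof of Lemma 4.5

Let $P$ be the $L^2(\pi_t)$ projection of $\psi$ onto polynomial maps of degree at most $k$. The projection reproduces the linear part of $\psi$. An $M$-Lipschitz map has a Jacobian of squared Frobenius norm at most $M^2d$. Summing Lemma E.2 over coordinates gives

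$$\|\psi-P\|_t^2\le K_{0,t}^2M^2d/k,\qquad\|P\|_t^2\le2d .$$

It therefore suffices to find $\theta$ with $\|P-v^\theta\|_t^2\le1/k$ and $\|\theta\|_F^2\le B/k$.

**Step 1: coefficients.** Write $[Q]$ for the sum of the absolute values of the monomial coefficients of a polynomial $Q$. This norm is submultiplicative.

Let $Q$ be a coordinate of $P$. By Markov's inequality, there is $z$ with $|z|^2\le3d$ and $\mathbb E\,Q(tz+(1-t)X_0)^2\le6d$. Expand $y\mapsto Q(tz+(1-t)y)$ in monic Hermite polynomials $\mathrm{He}_\alpha$. There are at most $(d+1)^k$ terms, each coefficient is at most $\sqrt{6d}$ in absolute value, and $[\mathrm{He}_\alpha]\le k^k$.

Now substitute $y_i=(x_i-tz_i)/(1-t)$. Each of these linear polynomials has coefficient norm at most $3dk$. Hence

$$[Q]\le\sqrt{6d}\,(d+1)^kk^k(3dk)^k\le A:=(dk)^{3k}.$$

**Step 2: tails.** By (2), $X_t$ has the law of a $K$-Lipschitz image of a standard Gaussian. Also $\mathbb E|X_t|^2\le d$. Gaussian concentration gives

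$$\big(\mathbb E\|X_t\|_{\ell^1}^{4k}\big)^{1/(4k)}\le\sqrt d\,\big(\sqrt d+4K\sqrt k\big)\le dk .$$

Put $\tilde P(x)=P(R\bar x)$. It equals $P(x)$ when $\|x\|_{\ell^1}\le R$. Elsewhere, each coordinate of the difference is at most $2A\|x\|_{\ell^1}^k$ in absolute value. Thus

$$\|P-\tilde P\|_t^2\le4dA^2R^{-2k}(dk)^{4k}=4d(dk)^{-2k}\le\frac1{4k}.$$

**Step 3: ReLU representation.** Let $\mathrm{Le}_\alpha$ be the product Legendre polynomial with multi-index $\alpha$, and let $r=|\alpha|\le k$. It is bounded by one on $[-1,1]^d$, and it is orthogonal to every monomial of degree $r$ except $w^\alpha$. In one variable, $\mathbb E[\mathrm{Le}_l(w)w^l]=l!/(2l+1)!!$. Consequently,

$$y^\alpha=\frac{\prod_i(2\alpha_i+1)!!}{r!}\,\mathbb E_w\big[\mathrm{Le}_\alpha(w)(w\cdot y)^r\big].$$

The prefactor is at most $3^r$.

Fix a smooth cutoff that vanishes near $-2$ and equals one on $[-1,1]$. Let $\chi_r(s)$ be $s^r$ times this cutoff. Then $|\chi_r''|\le C4^r$ on $[-2,1]$, and Taylor's formula gives

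$$s^r=\int_{-2}^1\chi_r''(b)(s-b)_+\,db\qquad(|s|\le1).$$

Since $|w\cdot\bar x|\le1$, the two identities combine to give

$$\tilde P(x)=\mathbb E_{w,b}\big[a(w,b)(w\cdot\bar x-b)_+\big],\qquad\sup|a|\le C\sqrt d\,A(12R)^k .$$

Take the $i$-th row of $\theta$ to be $3a(w_i,b_i)^\top/\sqrt W$, and put $B_0=9\sup|a|^2=(dk)^{O(k)}$. Then $\|\theta\|_F^2\le B_0$. The network $v^\theta$ is an average of $W$ independent terms with mean $\tilde P$, so $\mathbb E\|v^\theta-\tilde P\|_t^2\le B_0/W$.

Choose the constant in $B$ so that $B\ge8NkB_0$. By Markov's inequality, $\|v^\theta-\tilde P\|_t^2\le1/(4k)$ with probability at least $1-\delta/(2N)$. Together with Step 2, this proves the lemma. ∎

## C Proofs of Lemmas 4.6 and 4.7

Let $S\theta=v^\theta$. As an operator from the Frobenius norm to $L^2(\pi_t;\mathbb R^d)$, $S$ has norm at most one. The mean iterates $\bar\theta_i=\mathbb E\theta_i$ satisfy $\bar\theta_{i+1}=\bar\theta_i+\eta S^*(f-S\bar\theta_i)$. Therefore

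$$S\bar\theta_i=(I-M_i)f,\qquad M_i=(I-\eta SS^*)^i,\qquad0\preceq M_i\preceq I.\tag{8}$$

**Statistical error.** Put $\zeta_i=\theta_i-\bar\theta_i$ and $\xi_i=\phi(x_i)(y_i-v^{\bar\theta_i}(x_i))^\top$. Then

$$\zeta_{i+1}=\big(I-\eta\phi(x_i)\phi(x_i)^\top\big)\zeta_i+\eta(\xi_i-\mathbb E\xi_i).$$

The matrix $\zeta_i$ is centered and independent of $(x_i,y_i)$, so the two terms are orthogonal in expectation. The matrix multiplying $\zeta_i$ is a contraction. By (8),

$$\mathbb E\|\xi_i\|_F^2\le\mathbb E|y-f(x)|^2+\|M_if\|_t^2\le\mathbb E|y|^2\le6d .$$

Hence $\mathbb E\|S\zeta_{n_0}\|_t^2\le6d\,n_0\eta^2\le6d\delta/B$. We may assume $B\ge12dNk^2$, and Markov's inequality then proves Lemma 4.6. ∎

**Optimization error.** Write $M=M_{n_0}$ and $g=f-\psi$. By (8), $v^{\bar\theta}-\psi=(I-M)g-M\psi$. Expanding the square gives

$$\|(I-M)g-M\psi\|_t^2=\langle g,(I-M)g\rangle+\langle\psi,M\psi\rangle-\langle f,M(I-M)f\rangle .$$

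The right side is at most $\|g\|_t^2+\langle\psi,M\psi\rangle$. Since $(1-s)^{n_0}\le(1+n_0s)^{-1}$ on $[0,1]$,

$$\langle\psi,M\psi\rangle\le\big\langle\psi,(I+n_0\eta SS^*)^{-1}\psi\big\rangle=\min_\theta\Big\{\|\psi-S\theta\|_t^2+\frac{\|\theta\|_F^2}{n_0\eta}\Big\}.$$

As $n_0\eta=n_0^{1/3}$, this proves Lemma 4.7. ∎

## D Final Theoretical Results

### D.1 Proof of Corollary 4.2

**(i)** The Brascamp–Lieb inequality gives $\mathbb E|X_1|^2\le d$ and

$$\mathrm{Cov}(X_1\mid X_t=x)\preceq\Big(1+\frac{t^2}{(1-t)^2}\Big)^{-1}I .$$

By (1), $L_t\le(2t-1)_+/(t^2+(1-t)^2)$. This integrates to $\frac12\log2$, so Theorem 4.1 applies with $K=\sqrt2$.

**(ii)** Let $Z\sim\mu$, and let $G$ be an independent standard Gaussian. Train on $X_1=aZ+bG$, where $a,b>0$, $a^2+b^2=1$ and $a^2/b^2=8\log(4/\epsilon)$. Then $\mathbb E|X_1|^2=d$.

The interpolant is $taZ$ plus Gaussian noise of variance $s_t^2=t^2b^2+(1-t)^2$. Hence

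$$u_t(x)=\frac{\dot s_t}{s_t}x+a\Big(1-\frac{t\dot s_t}{s_t}\Big)\mathbb E[Z\mid X_t=x],$$

$$\nabla u_t(x)=\frac{\dot s_t}{s_t}I+\frac12\frac{d}{dt}\Big(\frac{a^2t^2}{s_t^2}\Big)\mathrm{Cov}(Z\mid X_t=x).$$

Since $|Z|$ is constant, the conditional law of $Z$ is a tilt of $\mu$. The ratio $t/s_t$ is increasing, and $\int_0^1(\dot s_t/s_t)_+\,dt=\frac12\log(1+b^2)$. So Assumption 3.1 holds with

$$K=\sqrt2\,e^{\kappa a^2/(2b^2)}=\sqrt2\,(4/\epsilon)^{4\kappa}.$$

Apply Theorem 4.1 with accuracy $\sqrt\epsilon/4$, for which $k=O(k')$. Output the coordinatewise signs of the generated point $\hat X$.

Couple $\hat X$ optimally with $X_1$, and extend the coupling to $(Z,G)$. A wrong sign in coordinate $i$ requires $|bG_i|\ge a/2$ or $|\hat X_i-X_{1,i}|\ge a/2$. Since $a^2\ge1/2$, the expected fraction of wrong signs is at most

$$2e^{-a^2/(8b^2)}+\frac{4}{a^2}\cdot\frac{\epsilon}{16}\le\epsilon .\qquad∎$$

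### D.2 Proof of Theorem 4.3

We pack the class with Gibbs measures of spherical spin-glass Hamiltonians. A related entropy bound for Lipschitz functions appears in [19].

Fix an even integer $r\ge2$. Constants with subscript $r$ depend only on $r$, and $o(1)$ refers to $d\to\infty$. Let $\Xi\in(\mathbb R^d)^{\otimes r}$ have independent standard Gaussian entries. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[1/4,2]$ and supported in $[1/8,4]$. Define

$$F(x)=\chi(|x|^2)\,\langle\Xi,\hat x^{\otimes r}\rangle,\qquad H(x)=\sqrt d\,F(x/\sqrt d),\qquad\hat x=x/|x| .$$

The covariance of $H$ is $\Gamma(x,y)=d\,\chi(|x|^2/d)\,\chi(|y|^2/d)\,(\hat x\cdot\hat y)^r$.

**Step 1: derivative bounds.** For $i\le3$, every derivative of $F$ of order $i$ in unit directions has variance at most $Cr^i$.

To see this, note that the variance of such a derivative of $\langle\Xi,\hat x^{\otimes r}\rangle$ is a derivative of order $2i$ of $\exp(r\log(\hat x\cdot\hat y))$, evaluated at $x=y$. There the logarithm and its gradient vanish. Its directional derivatives of order at most six are bounded by an absolute constant when $|x|^2\ge1/8$. Each nonzero term in Faà di Bruno's formula thus contains at most $i$ factors of $r$. The product rule handles $\chi$.

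For $i\le2$, consider the Gaussian process $\nabla^iF(x)[v,\dots,v]$, indexed by $|x|\le2$ and $|v|=1$. Its standard deviation is at most $Cr^{i/2}$, and it is $Cr^{(i+1)/2}$-Lipschitz into $L^2$. Its covering number at radius $s\,r^{i/2}$, for $s\le1$, is therefore at most $(C\sqrt r/s)^{2d}$.

Dudley's inequality and Gaussian concentration now give an absolute constant $C_0$ and an event $\mathcal G$ of probability $1-o(1)$ on which

$$\sup_x\|\nabla^iH(x)\|_{\rm op}\le C_0\,r^{i/2}\sqrt{\log r}\;d^{1-i/2}\qquad(i=0,1,2).\tag{9}$$

They also give $\mathbb E\sup_xH(x)^2\le C_rd^2$.

**Step 2: the measures.** Put $\lambda=1/(C_0r\sqrt{\log r})$. Let $\mu_\Xi$ have density proportional to $e^{-U}$, where $U(x)=|x|^2-\lambda H(x)$. This measure is symmetric because $r$ is even.

On $\mathcal G$, we have $I\preceq\nabla^2U\preceq3I$, so $\mu_\Xi$ belongs to the class. We also have $|\lambda H|\le d/2$. Any two such measures are therefore within KL divergence $2d$.

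On $\mathcal G$, the identity $\int x\cdot\nabla U\,d\mu_\Xi=d$ gives $d/3\le\int|x|^2\,d\mu_\Xi\le d$. The Poincaré inequality gives $\mathrm{Var}_{\mu_\Xi}|x|\le1$. Hence, uniformly on $\mathcal G$,

$$\int\Gamma(x,x)\,d\mu_\Xi=(1-o(1))\,d .$$

Every $\nu$ in the class has sub-Gaussian linear marginals with an absolute constant. Thus

$$\iint\Gamma\,d\nu\,d\nu\le d\,(8/d)^{r/2}\sup_{|v|=1}\int(v\cdot y)^r\,d\nu(y)\le C_rd^{1-r/2}.\tag{10}$$

**Step 3: $H$ separates its own Gibbs measure from any fixed law.** Gaussian integration by parts in $\Xi$ yields

$$\mathbb E\int H\,d\mu_\Xi=\lambda\,\mathbb E\Big[\int\Gamma(x,x)\,d\mu_\Xi-\iint\Gamma\,d\mu_\Xi\,d\mu_\Xi\Big].$$

The bracket is the trace of a covariance matrix, so it is always nonnegative. By Step 2, it equals $(1-o(1))d$ on $\mathcal G$. The left side is therefore at least $(1-o(1))\lambda d$.

The second moment of $\int H\,d\mu_\Xi$ is at most $C_rd^2$. By Cauchy–Schwarz, for large $d$ the event

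$$\mathcal G'=\mathcal G\cap\Big\{\int H\,d\mu_\Xi\ge\lambda d/2\Big\}$$

has probability at least some $\rho_r>0$.

For a fixed $\nu$ in the class, on the other hand, $\int H\,d\nu$ is a centered Gaussian whose variance is bounded by (10). So

$$\mathbb P\Big(\int H\,d\nu>\lambda d/4\Big)\le\exp(-c_rd^{1+r/2}).$$

**Step 4: packing.** Suppose that $\nu_1,\dots,\nu_l$ have been chosen and $l\exp(-c_rd^{1+r/2})<\rho_r$. Then some $\Xi\in\mathcal G'$ satisfies $\int H\,d\nu_i\le\lambda d/4$ for all $i\le l$. Set $\nu_{l+1}=\mu_\Xi$. Using $H$ as a Lipschitz test function, (9) gives

$$W_2(\nu_{l+1},\nu_i)\ge\frac{\lambda d/4}{C_0\sqrt{rd\log r}}=\frac{\sqrt d}{4C_0^2r^{3/2}\log r}.$$

For large $d$, this produces $M$ measures with this pairwise separation, where $\log M\ge\frac12c_rd^{1+r/2}$.

Take $r$ to be the largest even integer for which the separation exceeds $2\epsilon\sqrt d$. Then $r\ge c(\epsilon\log(1/\epsilon))^{-2/3}$. An estimator as in the theorem identifies the correct $\nu_i$ with probability at least $1/2$. Fano's inequality gives $2dn+\log2\ge\frac12\log M$. Hence $n\ge c_r'd^{r/2}\ge d^{r/4}$ for large $d$. ∎

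## E Intermediate Lemmas

**Lemma E.1 (Stability of posteriors).** *Let Assumption 3.1 hold and let $0\le t\le r<1$. The conditional laws of $X_1$ given $X_t=x$ and given $X_t=x'$ have a coupling with $|U-U'|\le K^2|x-x'|$ almost surely. Moreover, $\Lambda_t=\mathrm{Lip}(m_t)$ satisfies $\Lambda_t\le K^2$ and $\Lambda_t\le K_{t,r}^2\Lambda_r$.*

**Proof.** The case $t=0$ is trivial. For $t>0$, we use stochastic localization [26] with a common Brownian motion, as in [27].

Put $s(r)=r^2/(1-r)^2$. Draw $U$ from the conditional law given $X_t=x$, and let $\mathsf B$ be an independent Brownian motion. For $r\in[t,1)$, define

$$Z_r=\frac{(1-r)^2}{r}\Big(\frac{tx}{(1-t)^2}+(s(r)-s(t))U+\mathsf B_{s(r)-s(t)}\Big).$$

Then $Z_t=x$, and $Z_r\to U$ almost surely as $r\to1$. By Bayes' rule, the law of $U$ given the path up to time $r$ is the law of $X_1$ given $X_r=Z_r$. In particular, $m_t(x)=\mathbb E\,m_r(Z_r)$.

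The innovation theorem allows us to replace the drift $U$ by its conditional mean, with a new Brownian motion $\tilde{\mathsf B}$. This gives

$$dZ_r=\Big(2u_r(Z_r)-\frac{Z_r}{r}\Big)dr+\sqrt{\frac{2(1-r)}{r}}\,d\tilde{\mathsf B}_r .$$

The drift has a locally integrable Lipschitz constant on $[t,1)$, so this equation has a unique strong solution.

Drive the solutions from $x$ and $x'$ by the same Brownian motion. Grönwall's inequality gives $|Z_r-Z_r'|\le K_{t,r}^2|x-x'|$. Letting $r\to1$ produces the coupling, and taking means gives $\Lambda_t\le K^2$. The identity $m_t(x)=\mathbb E\,m_r(Z_r)$ gives the last claim. ∎

**Lemma E.2 (Polynomial approximation along the path).** *Let Assumption 3.1 hold and let $0\le t_*<1$. For every Lipschitz $f:\mathbb R^d\to\mathbb R$ and every integer $k\ge0$,*

$$\min_{\deg P\le k}\|f-P\|_{t_*}^2\le\frac{K_{0,t_*}^2}{k+1}\,\|\nabla f\|_{t_*}^2 .$$

**Proof.** For $t_*=0$, this follows from the Hermite expansion. Let $t_*>0$, and let $g$ be $f$ minus its projection onto polynomials of degree at most $k$. We may assume $g\neq0$.

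*Step 1: adding noise to the residual.* Let $U\sim\pi_{t_*}$, and let $G$ be an independent standard Gaussian. For $0<t\le t_*$, put

$$U_t=\frac t{t_*}U+\sigma_tG,\qquad\sigma_t^2=(1-t)^2-\frac{t^2(1-t_*)^2}{t_*^2},\qquad g_t(x)=\mathbb E[g(U)\mid U_t=x].$$

Then $U_t\sim\pi_t$. Gaussian convolution preserves the degree of a polynomial, so $g_t$ is orthogonal in $L^2(\pi_t)$ to all polynomials of degree at most $k$. Gaussian convolution is injective on $L^1$, so $g_t\ne0$.

Put $\beta_t=(1-t)/t$. Both $p_t$ and $g_tp_t$ solve

$$\partial_t\rho=-\mathrm{div}(x\rho/t)-\beta_t\Delta\rho,$$

because the Gaussian kernel of $U_t$ given $U$ does. Also $u_t=x/t+\beta_t\nabla\log p_t$. Combining these facts,

$$p_t\,(\partial_tg_t+u_t\cdot\nabla g_t)=-\beta_t\,\mathrm{div}(p_t\nabla g_t).\tag{11}$$

*Step 2: regularity.* Let $Y$ be a random vector independent of $G$, and let $a_0$ be a median of $|Y|$. For all $l,\sigma>0$,

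$$\mathbb E\big[|Y|^l\mid Y+\sigma G=x\big]\le(2|x|+a_0)^l+2\,\mathbb E|Y|^l .$$

To see this, split the numerator in Bayes' formula at $|Y-x|=|x|+a_0$, and bound the denominator below by $\frac12e^{-(|x|+a_0)^2/(2\sigma^2)}$.

By (2), $U$ has moments of all orders. So $g_t$ and its derivatives in $(t,x)$ grow at most polynomially in $x$, locally uniformly in $t\in(0,t_*)$. For $g_t$ itself the bound is uniform as $t\uparrow t_*$, and $g_t\to g$ locally uniformly. The maps $u_t$ and $\Phi_t$ have linear growth, uniformly on $[0,t_*]$, by Lemma E.1.

It follows that $\tilde g_t=g_t\circ\Phi_t$ lies in $H^1(\pi_0)$. As a curve in $L^2(\pi_0)$, it is continuously differentiable on $(0,t_*)$ and continuous at $t_*$. All inner products below are in $L^2(\pi_0)$.

*Step 3: a monotone quotient.* On $H^1(\pi_0)$, define

$$\mathcal Q_t(F,F')=K_{0,t}^2\int\nabla(F\circ\Phi_t^{-1})\cdot\nabla(F'\circ\Phi_t^{-1})\,d\pi_t .$$

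By (2), for $s\le t$ these quadratic forms satisfy

$$\mathcal Q_s\le\mathcal Q_t\le\Big(K_{s,t}\frac{1-s}{1-t}\Big)^2\mathcal Q_s.\tag{12}$$

Integrate (11) by parts, first against compactly supported test functions and then by density. This gives

$$\langle\partial_t\tilde g_t,F\rangle=c_t\,\mathcal Q_t(\tilde g_t,F),\qquad c_t=\beta_t/K_{0,t}^2 .$$

Define

$$b(t)=\langle\tilde g_t,\tilde g_t\rangle,\qquad a(t)=\sup_F\big\{2\langle\tilde g_t,F\rangle-\mathcal Q_t(F,F)\big\}.$$

The function $\tilde g_t$ has mean zero. By (12) and the Gaussian Poincaré inequality, $a$ is finite, positive and continuous. The supremum is attained at some $F_t$, which satisfies $\mathcal Q_t(F_t,\cdot)=\langle\tilde g_t,\cdot\rangle$ and $\mathcal Q_t(F_t,F_t)=a(t)$.

Cauchy–Schwarz gives $b^2\le a\,\mathcal Q_t(\tilde g_t,\tilde g_t)$. Therefore

$$b'(t)=2c_t\,\mathcal Q_t(\tilde g_t,\tilde g_t)\ge2c_t\,b(t)^2/a(t).$$

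For $s<t$, use $F_t$ as a competitor in the definition of $a(s)$. By (12),

$$a(t)-a(s)\le2\langle\tilde g_t-\tilde g_s,F_t\rangle=2c_t\,b(t)(t-s)+o(t-s).$$

The upper left Dini derivative of $a/b$ is thus at most $2c_t-ab'/b^2\le0$. Since $a/b$ is continuous, it is nonincreasing on $(0,t_*]$.

*Step 4: the Gaussian endpoint.* Let $\Pi$ be the $L^2(\pi_0)$ projection onto polynomials of degree at most $k$. Since $\mathcal Q_t\ge\mathcal Q_0$, the Hermite expansion gives

$$a(t)\le\|\Pi\tilde g_t\|_0^2+\frac{b(t)}{k+1}.$$

For each polynomial $P$ of degree at most $k$, the orthogonality in Step 1 yields

$$|\langle\tilde g_t,P\rangle|=|\langle\tilde g_t,P-P\circ\Phi_t\rangle|\le\sqrt{b(t)}\,\|P-P\circ\Phi_t\|_0 .$$

The last norm tends to zero as $t\downarrow0$, by dominated convergence. Summing over a finite orthonormal basis shows that $\|\Pi\tilde g_t\|_0^2=o(b(t))$. Step 3 then gives $a(t_*)\le b(t_*)/(k+1)$.

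Finally, $b(t_*)=\|g\|_{t_*}^2=\langle\tilde g_{t_*},f\circ\Phi_{t_*}\rangle$. By Cauchy–Schwarz for $\mathcal Q_{t_*}$,

$$b(t_*)^2\le a(t_*)\,K_{0,t_*}^2\|\nabla f\|_{t_*}^2\le\frac{b(t_*)\,K_{0,t_*}^2}{k+1}\,\|\nabla f\|_{t_*}^2 .$$

Dividing by $b(t_*)$ proves the lemma. ∎
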